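# Sharp Look-Ahead Limits for Model-Predictive Control of Friction-Dominated Gas Flow in Pipeline Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a model-predictive controller (MPC) of a gas network can lose by seeing only $H$ time steps of load. The model is lumped, implicitly integrated and friction-dominated. It has pressure limits that are constant between stations, no flow bounds, and a penalty $\nu$ per unit of curtailed gas. The topology and the nonnegative loads are arbitrary, and nothing is linearized. Let $B$ be the working linepack. An MPC that solves its nonconvex $H$-step problems globally and credits terminal linepack at $\nu/2$ exceeds the globally optimal cost by at most $\nu B/(2H)$ per step. Randomization brings this bound arbitrarily close to $\nu B/(4H)$. Neither guarantee can be improved on all networks, beyond replacing $H$ by $H+2$. The proofs rest on a global inequality: any trajectory can be followed from any state, with no additional power at any compressor and with additional curtailment at most the initial linepack deficit. We also construct four-node trees on which every controller whose look-ahead is much shorter than the linepack turnover time curtails nearly 10% of some load that optimal control serves in full.

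## 1 Introduction

Gas-fired generation exposes transmission pipelines to loads that vary strongly and are known only a limited time ahead. Operators absorb these variations with linepack, the gas stored in the pipes, and use compressors to move it to where it will be needed. Optimal control (OC) computes the best compressor schedule when the entire load profile is known [18]. Model-predictive control (MPC) replaces that computation with a sequence of short ones [12, 5, 8]. The basic design question is how far ahead these must look.

Baker, Shivakumar, Armbruster, Platte and Zlotnik [1] study the extreme choice of a single time step. On two test networks their MPC comes within 5% of the compressor energy of OC at a much lower computational cost. They also observe that it can break down under loads for which OC still succeeds, and they call for an investigation of the feasibility, stability and robustness of MPC on complex networks. Their error bounds concern linearization and do not compare the cost of MPC with that of OC.

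Available theory does not supply this comparison. Performance estimates for economic MPC assume dissipativity or turnpike properties together with controllability or continuity conditions [6, 15, 16]. For gas flow, a turnpike property was recently proved for the problem of steering to a prescribed steady state [7]. Guarantees of order $1/H$ for a prediction window of length $H$ are known in online convex optimization [11]. Compressor scheduling is nonconvex, however, and a heavily loaded pipeline may be unable to move between two of its states. To our knowledge, no bound against the global transient optimum has been available for arbitrary topologies and loads.

The first contribution of this paper is an inequality that takes the place of controllability. It shows that a plan made for one state can be followed from any other state without additional power, at the price of curtailing at most the missing linepack. Friction-dominated networks are known to preserve order, including under suitable local feedback [13, 19]. Conservative order-preserving systems are known to be nonexpansive in $L^1$ [4, 3], and nonexpansiveness has been used in long-run optimal control [14]. Our addition is a station rule that retains this property while enforcing both pressure limits and never exceeding the planned power.

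The second contribution is the worst-case price of limited look-ahead, with its leading constant. Let $B$ be the mass that the network stores between its pressure limits, and let $\nu$ be the penalty per unit of undelivered gas. Over the networks of Section 2, the minimax excess cost per time step of deterministic and randomized controllers satisfies

$$
\frac{\nu B}{2(H+2)}\le R_{\rm det}\le\frac{\nu B}{2H},\qquad
\frac{\nu B}{4(H+2)}\le R_{\rm rand}\le\frac{\nu B}{4H}. \tag{1}
$$

The upper bounds depend on the network only through $B$, so they are uniform in the topology and the mesh. They concern the discretized model without inertia or flow bounds, with pressure limits that change only at stations, and they require the $H$-step problems to be solved globally. We also treat receding horizons and forecast errors, and we prove that no controller with limited look-ahead can always avoid the kind of early breakdown reported in [1].

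Section 2 defines the network model, and Section 3 proves the linepack inequality. Section 4 constructs the controllers and bounds their cost. Section 5 presents two networks that give the lower bounds, and Section 6 concludes.

## 2 Network Flow Equations

### 2.1 Lumped Element Model

Slowly varying isothermal flow in a horizontal pipe is described by the friction-dominated equations

$$
\partial_t\rho+\partial_x\varphi=0,\qquad
\sigma^2\partial_x\rho=-\frac{\lambda}{2D}\frac{\varphi|\varphi|}{\rho}.
$$

Here $\rho$ is density, $\varphi$ is mass flux, $\sigma$ is the sound speed, $\lambda$ is the friction factor and $D$ is the diameter. This is the case $\delta=0$ of [1].

After spatial refinement, the network is a finite directed graph with supply nodes $\mathcal V_s$ and withdrawal nodes $\mathcal V_w$. We write $k:i\mapsto j$ for an edge directed from $i$ to $j$. No edge is directed into a supply node. Every node has density limits $0<\rho_j^{\min}<\rho_j^{\max}$, and each supply node is held at a constant density within its limits. Each withdrawal node has a volume $\Lambda_j>0$. The state is the vector of withdrawal node densities, which lies in the box

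$$
\mathcal X=\prod_{j\in\mathcal V_w}[\rho_j^{\min},\rho_j^{\max}].
$$

The mass flow through edge $k$ is a function $f_k=P_k(a,b)$ of its inlet density $a$ and outlet density $b$. For length $\ell_k$ and cross-section $\chi_k$, the discretization of [9, 1] gives

$$
r_kf_k|f_k|=b(a-b),\qquad r_k=\frac{\lambda_k\ell_k}{2D_k\sigma^2\chi_k^2}, \tag{2}
$$

and $\Lambda_j$ is the total volume of the edges directed into $j$.

The edges in a subset $\mathcal C$ are *stations*, and the others are *passive*. A station multiplies its inlet density by a ratio $\mu_k$. It is a compressor if $\mu_k^{\min}=1$ and a regulator if $\mu_k^{\max}=1$. A check valve prevents reverse flow through a station, which we express by $P_k^+(a,b)=P_k(\max\{a,b\},b)$.

An *operating point* for a load vector $w\ge0$ is a tuple $u=(\rho,f,\mu,d)$ with $\rho\in\mathcal X$ and deliveries $0\le d\le w$ such that, for each $k:i\mapsto j$,

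$$
\begin{aligned}
&f_k=P_k(\rho_i,\rho_j), && k\notin\mathcal C,\\
&f_k=P_k^+(\mu_k\rho_i,\rho_j),\quad \mu_k^{\min}\le\mu_k\le\mu_k^{\max},\quad \mu_k\rho_i\le\bar\rho_k, && k\in\mathcal C.
\end{aligned}
$$

The number $\bar\rho_k\ge\rho_j^{\max}$ is a discharge limit. For passive edges we put $\bar\rho_k=\rho_j^{\max}$.

An operating point is a *step from* $x\in\mathcal X$ if it satisfies the implicit Euler mass balance

$$
\Lambda(\rho-x)=\tau(Q'f-d). \tag{3}
$$

Here $\tau$ is the sampling interval, $\Lambda=\operatorname{diag}(\Lambda_j)$, and $(Q'f)_j$ is the net inflow to node $j$. A *trajectory* is a sequence of steps, each taken from the state reached by the previous one.

### 2.2 Assumptions and Cost

Let $g_k(f_k,\mu_k)$ be the power drawn by station $k$. The following assumptions hold throughout, for every edge $k:i\mapsto j$.

**(A1)** On $[\rho_j^{\min},\bar\rho_k]\times[\rho_j^{\min},\rho_j^{\max}]$, the function $P_k$ is continuous, nondecreasing in its first argument and nonincreasing in its second, and $P_k(b,b)=0$.

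**(A2)** The two ends of a passive edge have the same density limits. At a station, $0\le\mu_k^{\min}\le1\le\mu_k^{\max}<\infty$, $\ \mu_k^{\min}\rho_i^{\min}\le\rho_j^{\min}$ and $\mu_k^{\min}\rho_i^{\max}\le\rho_j^{\max}$.

**(A3)** At a station, $g_k:[0,\infty)^2\to[0,\infty)$ is lower semicontinuous, nondecreasing in each argument, and zero for $\mu_k\le1$.

The law (2) satisfies (A1) if $\bar\rho_k\le2\rho_j^{\min}$. The Weymouth law $2r_kf_k|f_k|=a^2-b^2$ always satisfies it. Assumption (A2) holds when all nodes share the same limits, as in both test networks of [1]. Assumption (A3) allows fixed running costs and includes the power law of [1, 18],

$$
g_k(f,\mu)=c_kf\,\big(\mu^{(\gamma-1)/\gamma}-1\big)^+,\qquad \gamma>1. \tag{4}
$$

We write $\|\cdot\|$ for the $\ell^1$ norm and take positive parts of vectors componentwise. An operating point *curtails* the mass $\tau\|w-d\|$. Its cost is

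$$
\mathcal J(u)=\tau\sum_{k\in\mathcal C}g_k(f_k,\mu_k)+\nu\tau\|w-d\|,\qquad \nu>0,
$$

which combines the compression and load shedding objectives of [18]. The cost $J$ of a trajectory is the sum over its steps. The density limits remain hard constraints.

## 3 Linepack Deficit Analysis

For $x,y\in\mathcal X$, define

$$
\mathcal L(x)=\sum_{j\in\mathcal V_w}\Lambda_j(x_j-\rho_j^{\min}),\qquad
\mathcal D(y,x)=\sum_{j\in\mathcal V_w}\Lambda_j(y_j-x_j)^+ .
$$

We call $B=\mathcal L(\rho^{\max})$ the *working linepack* and $\mathcal D(y,x)$ the *deficit* of $x$ relative to $y$. The deficit obeys the triangle inequality, and

$$
\mathcal D(y,x)-\mathcal D(x,y)=\mathcal L(y)-\mathcal L(x),\qquad
\mathcal D(y,x)+\mathcal D(x,y)\le B. \tag{5}
$$

The next theorem compares an actual step with a planned one. The plan may start from another state, assume another load, and violate the mass balance.

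**Theorem 1** *Assume (A1)–(A3). Let $x,y\in\mathcal X$, let $u^*$ be an operating point for a load $w^*$, and put $e=\Lambda(\rho^*-y)-\tau(Q'f^*-d^*)$. For every load $w\ge0$ there is a step $u$ from $x$ such that $g_k(f_k,\mu_k)\le g_k(f_k^*,\mu_k^*)$ at every station and*

$$
\mathcal D(\rho^*,\rho)+\tau\|w-d\|\le
\mathcal D(y,x)+\tau\|w^*-d^*\|+\tau\|(w-w^*)^+\|+\|e^+\|. \tag{6}
$$

**Proof** We first identify a range of flows that need no additional power. For a station, define

$$
\begin{aligned}
F_k^0(a,b)&=P_k^+(\mu_k^{\min}a,b),\\
F_k^1(a,b)&=\max\Big\{F_k^0(a,b),\ \min\big\{f_k^*,\,P_k^+(\min\{\mu_k^*a,\bar\rho_k\},b)\big\}\Big\}.
\end{aligned}
$$

For a passive edge, put $F_k^0=F_k^1=P_k$. All these functions are continuous, nondecreasing in $a$ and nonincreasing in $b$. Moreover $F_k^1(\rho_i^*,\rho_j^*)=f_k^*$.

A station can realize every flow $f_k\in[F_k^0(a,b),F_k^1(a,b)]$ with power at most $g_k(f_k^*,\mu_k^*)$. If $f_k=F_k^0(a,b)$, use the ratio $\mu_k^{\min}$, which is admissible by (A2) and draws no power. Otherwise $f_k\le f_k^*$, and by the intermediate value theorem $f_k$ is produced by a ratio between $\mu_k^{\min}$ and $\min\{\mu_k^*,\bar\rho_k/a\}$. The claim then follows from (A3).

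Next we construct the step. For $\varepsilon>0$ and $j\in\mathcal V_w$, let

$$
\theta_j^-=\min\{1,(\rho_j-\rho_j^{\min})/\varepsilon\},\qquad
\theta_j^+=\min\{1,(\rho_j^{\max}-\rho_j)/\varepsilon\},
$$

and let $\theta_i^-=1$ at supply nodes. Define continuous functions of $\rho\in\mathcal X$ by

$$
f_k^\varepsilon=F_k^0+\theta_i^-\theta_j^+(F_k^1-F_k^0),\qquad
d_j^\varepsilon=\theta_j^-\hat d_j,\qquad \hat d_j=\min\{d_j^*,w_j\},
$$

where $F_k^0$ and $F_k^1$ are evaluated at $(\rho_i,\rho_j)$. Put $G(\rho)=\Lambda(\rho-x)-\tau(Q'f^\varepsilon-d^\varepsilon)$.

Consider the face $\rho_j=\rho_j^{\min}$. There $d_j^\varepsilon=0$. By (A1) and (A2), each station leaving $j$ carries the flow $F_k^0=0$, and no passive edge carries gas away from $j$. Hence $G_j\le0$. On the face $\rho_j=\rho_j^{\max}$, each station entering $j$ carries $F_k^0=0$ and no passive edge carries gas toward $j$, so $G_j\ge0$. The Poincaré–Miranda theorem [10] states that a continuous map on a box with these signs on opposite faces has a zero.

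Let $\varepsilon\to0$ along a sequence for which the zeros, flows and deliveries converge. The limit $(\rho,f,d)$ satisfies (3), $F_k^0\le f_k\le F_k^1$ and $0\le d\le\hat d$. It therefore defines a step with the required bound on power. It also has two further properties:

1. $d_j=\hat d_j$ whenever $\rho_j>\rho_j^{\min}$.
2. $f_k=F_k^1(\rho_i,\rho_j)$ whenever $\rho_j<\rho_j^{\max}$ and either $i\in\mathcal V_s$ or $\rho_i>\rho_i^{\min}$.

To prove (6), let

$$
S=\{j\in\mathcal V_w:\ \rho_j<\rho_j^*\ \text{ or }\ \rho_j=\rho_j^{\min}\}.
$$

A node in $S$ has $\rho_j\le\rho_j^*$ and $\rho_j<\rho_j^{\max}$. A node outside $S$ has $\rho_j\ge\rho_j^*$, and it is either a supply node or strictly above its lower limit. Thus an edge directed from $S$ to its complement satisfies $f_k\le F_k^1(\rho_i,\rho_j)\le f_k^*$. By property 2, an edge directed from the complement into $S$ satisfies $f_k=F_k^1(\rho_i,\rho_j)\ge f_k^*$. Edges inside $S$ cancel, so

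$$
\sum_{j\in S}\big(Q'(f^*-f)\big)_j\le0 .
$$

Subtract (3) from the equation defining $e$ and sum over $S$. This gives

$$
\sum_{j\in S}\Lambda_j(\rho_j^*-\rho_j)+\tau\sum_{j\in S}(d_j^*-d_j)
\le\sum_{j\in S}\big(\Lambda_j(y_j-x_j)+e_j\big)\le\mathcal D(y,x)+\|e^+\|.
$$

The first sum equals $\mathcal D(\rho^*,\rho)$. By property 1, the second is at least $\|\hat d-d\|$. Finally,

$$
w-\hat d=(w-d^*)^+\le(w^*-d^*)+(w-w^*)^+,
$$

and (6) follows. $\square$

Operating points with zero power always exist, since we may take any $\rho\in\mathcal X$, $\mu=\mu^{\min}$ and $d=0$. Theorem 1 therefore provides a step from every state for every load. The trajectories of a given length from a given state form a nonempty compact set on which $J$ is bounded and lower semicontinuous, so minimizers exist.

Theorem 1 suggests adding one term to the one-step MPC of [1]. Let a plan consist of a state $\rho^*(0)$ and operating points $u^*(m)$ for loads $w^*(m)$, with mass balance residuals $e(m)$. At step $m$, solve

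$$
\text{minimize}\quad \mathcal J(u)+\nu\mathcal D(\rho^*(m),\rho)\quad\text{over steps $u$ from $\rho(m-1)$.} \tag{7}
$$

**Corollary 1** *Problem (7) is always feasible. For every $n$, the costs $J$ and $J^{\rm plan}$ of the first $n$ steps of the closed loop and of the plan satisfy*

$$
\begin{aligned}
J+\nu\mathcal D(\rho^*(n),\rho(n))\le{}& J^{\rm plan}+\nu\mathcal D(\rho^*(0),\rho(0))\\
&+\nu\sum_{m=1}^n\big(\tau\|(w(m)-w^*(m))^+\|+\|e(m)^+\|\big).
\end{aligned} \tag{8}
$$

**Proof** Use the step of Theorem 1 as a candidate in (7) and sum over $m$. $\square$

If the plan is a trajectory for the true loads, the sum in (8) vanishes. A plan may also come from a linearized model, provided that its densities, ratios and deliveries respect their limits and its flows are recomputed from the edge laws. The resulting residuals enter (8) additively and need not be small.

## 4 Model-Predictive and Optimal Control

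Fix an initial state and loads $w(1),\dots,w(m_T)$. Let $J^*$ be the globally minimal cost of a trajectory, which is the value of OC. A controller has *look-ahead* $H$ if it chooses step $m$ knowing the network, the initial state, $m_T$, and the loads up to step $m+H-1$. Its *regret* is $J-J^*$. A randomized controller also uses random choices, and the loads are fixed before these are made.

### 4.1 Window Controllers

Divide the horizon into $N=\lceil m_T/H\rceil$ consecutive windows of $H$ steps, the last of which may be shorter. At the start of each window, the *linepack-credit MPC* solves

$$
\text{minimize}\quad J(U)-\tfrac{\nu}{2}\mathcal L(\rho^U) \tag{9}
$$

over the trajectories $U$ that cover the window from the current state. Here $\rho^U$ is the final state of $U$. The controller applies the whole minimizer, and it omits the credit in the last window.

**Theorem 2** *Assume (A1)–(A3). For every initial state and all loads, the linepack-credit MPC satisfies*

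$$
J-J^*\le\tfrac12\nu B\,(N-1).
$$

*For every $\varepsilon>0$ there is a randomized controller with look-ahead $H$ that satisfies*

$$
\mathbb E J-J^*\le\big(\tfrac14\nu B+\varepsilon\big)(N-1).
$$

**Proof** Fix an optimal trajectory. Let $J_n$ and $J_n^*$ be the costs of the controller and of OC in window $n$. Let $x_n$ and $y_n$ be their states at the end of that window, and put $\mathcal D_n=\mathcal D(y_n,x_n)$, so that $\mathcal D_0=0$. By Corollary 1 there is a trajectory $V$ from $x_{n-1}$ with

$$
J(V)+\nu\mathcal D(y_n,\rho^V)\le J_n^*+\nu\mathcal D_{n-1}. \tag{10}
$$

Both controllers minimize cost in the last window, so $J_N-J_N^*\le\nu\mathcal D_{N-1}$.

For $n<N$, use $V$ as a candidate in (9). Since $\mathcal L(\rho^V)\ge\mathcal L(y_n)-\mathcal D(y_n,\rho^V)$, we obtain

$$
J_n-J_n^*\le\nu\mathcal D_{n-1}-\tfrac\nu2\big(\mathcal L(y_n)-\mathcal L(x_n)\big).
$$

Summing over the windows and applying (5) gives

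$$
J-J^*\le\frac\nu2\sum_{n=1}^{N-1}\big(\mathcal D(y_n,x_n)+\mathcal D(x_n,y_n)\big)\le\tfrac12\nu B(N-1).
$$

We now construct the randomized controller in a window $n<N$. The pairs $(J(U),\rho^U)$ for trajectories from $x_{n-1}$ form a bounded set. Hence there is a finite family $\mathcal U$ of these trajectories such that each trajectory $V$ has a representative $V'\in\mathcal U$ with

$$
|J(V)-J(V')|+\nu\mathcal D(\rho^V,\rho^{V'})\le\varepsilon .
$$

Consider the matrix game on $\mathcal U$ in which the player choosing $U$ pays

$$
\Gamma(U,V)=J(U)-J(V)+\nu\mathcal D(\rho^V,\rho^U).
$$

Suppose that $U$ and $V$ are independent and have the same distribution. The cost terms then cancel in expectation. If $\Phi_j$ is the distribution function of $\rho_j^U$, then

$$
\mathbb E(\rho_j^V-\rho_j^U)^+=\int_{\rho_j^{\min}}^{\rho_j^{\max}}\Phi_j(t)\big(1-\Phi_j(t)\big)\,dt\le\tfrac14(\rho_j^{\max}-\rho_j^{\min}).
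$$

Thus every mixed strategy of the opponent can be answered, by copying it, with an expected payment of at most $\nu B/4$. By the minimax theorem for matrix games, one distribution of $U$ achieves this bound against every $V\in\mathcal U$. The controller draws $U$ from that distribution, which depends only on $x_{n-1}$ and the loads in the window.

Passing to representatives, we have for every trajectory $V$ from $x_{n-1}$

$$
\mathbb E\big[J(U)+\nu\mathcal D(\rho^V,\rho^U)\big]\le J(V)+\tfrac14\nu B+\varepsilon .
$$

Take $V$ from (10) and use the triangle inequality. Conditionally on the earlier windows,

$$
\mathbb E[J_n+\nu\mathcal D_n]\le J_n^*+\nu\mathcal D_{n-1}+\tfrac14\nu B+\varepsilon .
$$

Taking expectations and summing completes the proof. $\square$

Choosing a decision through a game against a rival with the same options is an idea familiar from competitive portfolio selection [2]. The proof also shows that if (9) is solved inexactly, the optimality gaps are simply added to the first bound.

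Another choice of window plan gives up no energy at all.

**Theorem 3** *Assume (A1)–(A3). There is a deterministic controller with look-ahead $H$ that has the following property. If some trajectory serves all loads in full with total energy $W^*$, then the controller uses energy at most $W^*$ and curtails a total mass of at most $B(N-1)$.*

**Proof** In each window, compute a plan of least energy among the trajectories that serve the loads of that window in full. In the first window the plan starts from the true initial state. In later windows its initial state is a free variable in $\mathcal X$. The pieces of the given trajectory are candidates, so the plans exist and their energies sum to at most $W^*$.

Follow each plan with the steps of Theorem 1. These use no more energy than the plan. By (6), the mass curtailed in a window is at most the deficit at its start. That deficit is zero in the first window and at most $B$ in the others. $\square$

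### 4.2 Receding Horizon

A controller that solves a new $H$-step problem at every step can attain the same order of regret. We use decreasing stage weights, following their use for economic MPC in [16, 15] under strict dissipativity. Define

$$
\omega_h=\frac{(H-h)(H-h+1)}{H(H+1)},\qquad h=0,\dots,H .
$$

At step $m$, the *tapered MPC* minimizes $\sum_{h=0}^{H-1}\omega_h\mathcal J(u(m+h))$ over trajectories from the current state and applies the first step. Terms beyond $m_T$ are omitted.

**Theorem 4** *Assume (A1)–(A3). For every initial state and all loads, the tapered MPC satisfies $J-J^*\le4\nu B\,m_T/(H+1)$.*

**Proof** Fix an optimal trajectory. For the plan computed at step $m$, let $a_h$ be its cost at step $m+h$ minus that of OC, with $a_h=0$ if $m+h>m_T$. Put

$$
A_h=\sum_{i=h}^{H-1}\omega_ia_i,\qquad A_H=0,\qquad Z_m=A_0 .
$$

Then $Z_1\le0$, and we set $Z_{m_T+1}=0$.

The part of the plan from index $h$ onward is optimal from the state at which it starts. By Corollary 1, some trajectory from that state has excess cost at most $\nu B$ over every initial segment. The weights decrease to $\omega_H=0$, so summation by parts gives $A_h\le\omega_h\nu B$.

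At step $m+1$, one candidate is the rest of the old plan followed by one step of (7) that tracks OC. Since $\omega_0=1$, this yields

$$
a_0+Z_{m+1}-Z_m\le\sum_{h=1}^{H-1}(\omega_{h-1}-\omega_h)a_h+\omega_{H-1}\nu B .
$$

We have $\omega_{h-1}-\omega_h=q_h\omega_h$ with $q_h=2/(H-h)$. The sum on the right therefore equals $\sum_{h=1}^{H-1}q_h(A_h-A_{h+1})$. Because $q_h$ increases, each of $A_1,\dots,A_{H-1}$ has a nonnegative coefficient in this expression. The sum is thus at most

$$
\nu B\sum_{h=1}^{H-1}q_h(\omega_h-\omega_{h+1})=\frac{4(H-1)}{H(H+1)}\,\nu B .
$$

With $\omega_{H-1}=2/(H(H+1))$, we conclude that $a_0+Z_{m+1}-Z_m\le4\nu B/(H+1)$. The number $a_0$ is the excess cost of the applied step, so summing over $m$ proves the result. $\square$

### 4.3 Forecast Errors

Suppose now that a sequence of forecasts $\hat w(m)\ge0$ is revealed with look-ahead $H$, while the true load $w(m)$ is measured only at step $m$.

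**Corollary 2** *Simulate a controller of Theorem 2 or 4 on the forecasts, and use its trajectory as the plan in (7). The resulting regret is at most the bound of that theorem plus $\nu\tau\sum_m\|w(m)-\hat w(m)\|$.*

**Proof** By (8), the true cost exceeds the simulated cost by at most $\nu\tau\sum_m\|(w(m)-\hat w(m))^+\|$. Apply (8) again, with the optimal trajectory for $w$ as the plan and $\hat w$ as the load. This shows that the optimal cost for $\hat w$ exceeds that for $w$ by at most $\nu\tau\sum_m\|(\hat w(m)-w(m))^+\|$. Add these two inequalities to the regret bound for $\hat w$. $\square$

As an illustration, the 5-node network of [1] has a volume of about $1.37\times10^5$ m³ and a density band of 14 kg/m³, so $B\approx1.9\times10^6$ kg. Model it as in Section 2, with discharge limits of 35 kg/m³. With a look-ahead of 24 hours, the first bound of Theorem 2 is then at most the penalty for curtailing about 11 kg/s, whatever the loads.

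## 5 Worst-Case Examples

Both networks in this section use the edge law (2) and the power law (4). Each withdrawal node has one incoming edge. The volume and resistance of an edge are proportional to $D_k^2\ell_k$ and $\ell_k/D_k^5$, so they can be prescribed independently. Densities are given in units of a reference density. Randomized controllers are handled by averaging over random loads, as in [17].

### 5.1 3-Node Cascade Network

**Theorem 5** *Let $B,\nu,\tau>0$, $H\ge1$ and $0<\varepsilon<1$. There are a three-node network satisfying (A1)–(A3), with one compressor, one regulator and working linepack $B$, and an initial state with the following property. For every $m_T$, put $K=\lfloor m_T/(H+2)\rfloor$. Every deterministic controller with look-ahead $H$ has regret at least $(1-\varepsilon)K\nu B/2$ on some load sequence. Every randomized one has expected regret at least $(1-\varepsilon)K\nu B/4$ on some load sequence.*

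**Proof** Put $\eta=\varepsilon/21$, $\beta=B/(1+\eta)$ and $\psi(\mu)=\mu^{(\gamma-1)/\gamma}-1$. Choose $0<\zeta<1/4$ such that $\psi(3/2-2\zeta)\ge(1-\eta)\psi(3/2)$.

Supply node 0 has density 1. Nodes 0 and 1 have limits $[1,3/2]$, and node 2 has limits $[3/2-2\zeta,\,3/2-\zeta]$. The volumes are chosen so that nodes 1 and 2 hold the masses $\eta\beta$ and $\beta$ between their limits. Both nodes start at their lower limits, a state that we call *empty*.

Edge $1:0\mapsto1$ is a compressor with $\mu\in[1,2]$ and $c_1\psi(3/2)=\eta\nu$. Edge $2:1\mapsto2$ is a regulator with $\mu\in[0,1]$. Both have discharge limit 2 and a small resistance $r$, to be fixed below.

The loads consist of $K$ cycles followed by zero loads. Each cycle depends on a bit $\xi\in\{0,1\}$.

| Phase | Steps | $\tau w_1$ | $\tau w_2$ |
|---|---|---|---|
| Light | $1$ | $\beta/(2\eta)$ | $0$ |
| Heavy | $H-1$ | $2\beta/\eta$ | $0$ |
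| Idle | $\xi$ | $0$ | $0$ |
| Heavy (final) | $1$ | $2\beta/\eta$ | $\beta$ |

We first bound the cost of OC. Raise both nodes to their upper limits in the idle step if $\xi=1$, and in the light step if $\xi=0$. In all other steps, close the regulator and hold node 1 at density 1. For small $r$ this is a trajectory that serves all loads and ends each cycle empty.

As $r\to0$, the compressor ratio tends to $3/2$ in the raising step and to 1 in the others. The compressor moves the mass $\tau w_1+B$ in the raising step, so the cost of a cycle tends to $\nu\big((1-\xi)\beta/2+\eta B\big)$. Fix $r$ so that this cost is at most

$$
\nu\big((1-\xi)\beta/2+2\eta\beta\big). \tag{11}
$$

Now consider any controller, and say that it *fills* in a step if $f_2>0$. In such a step $\rho_1>3/2-2\zeta$, so any gas passing the compressor costs at least $(1-\eta)\eta\nu$ per unit mass. The mass balance at node 1 gives $\tau f_1\ge\tau d_1-\eta\beta$. Curtailment costs $\nu$ per unit mass. The energy and the penalty at node 1 therefore add up to at least

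$$
(1-\eta)\eta\nu\,(\tau w_1-\eta\beta).
$$

This is at least $\nu\beta(1/2-\eta)$ in the light step and at least $\nu\beta(2-3\eta)$ in a heavy step.

Let $\alpha=1$ if the controller fills in the light step of a cycle, and $\alpha=0$ otherwise. Let $v,v'\in[0,\beta]$ be the masses above the lower limit at node 2 at the start and end of the cycle. We claim that the cycle costs at least

$$
\nu\big(\alpha\beta/2+(1-\alpha)(1-\xi)\beta+v'-v-3\eta\beta\big). \tag{12}
$$

If the controller fills in a heavy step, this follows from the bound $\nu\beta(2-3\eta)$. Otherwise, let $z\le\beta$ be the mass above the lower limit at node 2 before the final step. That step curtails $\beta-z+v'$ at node 2, and $z=v$ when $\alpha=\xi=0$. Adding the cost of the light step proves (12).

The difference between (12) and (11) is

$$
\nu\big(\tfrac\beta2\,\mathbf 1_{\{\alpha=\xi\}}+v'-v-5\eta\beta\big).
$$

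The terms $v'-v$ have a nonnegative sum over the cycles, because the network starts empty.

When the controller chooses $\alpha$, the loads that it has seen depend only on the bits of earlier cycles. For a deterministic controller we can therefore set $\xi=\alpha$ in each cycle in turn. This gives regret at least $K(1-10\eta)\nu\beta/2$.

For a randomized controller, take independent fair bits. Then $\alpha=\xi$ with probability $1/2$, so some fixed sequence of bits gives expected regret at least $K(1-20\eta)\nu\beta/4$. Both claims follow from $\beta\ge(1-\eta)B$. $\square$

We can now state the main result precisely. For fixed $B$, $\nu$, $\tau$ and $H$, define

$$
R_{\rm det}=\sup_{\text{networks}}\ \limsup_{m_T\to\infty}\ \inf_{\text{controllers}}\ \sup_{\rho(0),\,w}\ \frac{J-J^*}{m_T}.
$$

The networks are those that satisfy (A1)–(A3) and have working linepack $B$. The controllers are deterministic with look-ahead $H$. Define $R_{\rm rand}$ in the same way with randomized controllers and expected cost.

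**Corollary 3** *The bounds (1) hold for every $H\ge1$.*

**Proof** The upper bounds follow from Theorem 2 and $N-1\le m_T/H$. The lower bounds follow from Theorem 5. In both, let $\varepsilon\to0$. $\square$

If $\tau\to0$ while the look-ahead time $\Theta=H\tau$ stays fixed, the minimax regret per unit time therefore converges to $\nu B/(2\Theta)$ for deterministic controllers and to $\nu B/(4\Theta)$ for randomized ones.

### 5.2 4-Node Tree Network

The loss in the first example arises from a trade between energy and curtailment. The second example shows that curtailment can be unavoidable even if energy is disregarded. For loads whose total has time average $C$, we call $T_0=B/C$ the *linepack turnover time*.

**Theorem 6** *Let $B,\tau>0$ and $0<\varepsilon<1$, and let $H,n\ge1$ be integers. There are a four-node tree satisfying (A1)–(A3), with two compressors, common density limits and working linepack $B$, and an initial state with the following property. Let $m_T=K(H-1+5n)$ with $K\ge1$ an integer. For every controller with look-ahead $H$, randomized or not, there is a load sequence with $2n\tau\le T_0\le3n\tau$ that some trajectory serves in full, but on which the controller curtails an expected mass of at least $(1-\varepsilon)KB/4$. As a fraction of the total load, this is at least*

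$$
(1-\varepsilon)\,\frac{T_0}{4H\tau+10\,T_0}. \tag{13}
$$

**Proof** Put $\eta=\varepsilon/4$, $\beta=B/(2+\eta)$ and $C=\beta/(n\tau)$. All nodes have limits $[1,3/2]$, and supply node 0 has density $3/2$. Nodes 1, 2 and 3 hold the masses $\eta\beta$, $\beta$ and $\beta$ between their limits, and they start empty.

A passive edge $0\mapsto1$ has $P(3/2,1)=C$, so its flow never exceeds $C$. The edges $1\mapsto2$ and $1\mapsto3$ are compressors with $\mu\in[1,2]$ and discharge limit 2. Their resistances are small enough that $P(2,3/2)\ge C$.

Each of the $K$ cycles depends on an independent uniform choice of $\xi\in\{2,3\}$.

| Phase | Steps | Nonzero loads |
|---|---|---|
| 1 | $n$ | none |
| 2 | $H-1$ | $w_1=C$ |
| 3 | $n$ | $w_1=w_\xi=C$ |
| 4 | $2n$ | none |
| 5 | $n$ | $w_1=w_2=w_3=C$ |

The total load has time average $C$, so $T_0=(2+\eta)n\tau$. To serve it in full, hold node 1 at density 1. Send the inflow $C$ to node $\xi$ in phase 1, and to nodes 2 and 3 in turn in phase 4.

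For a given controller, let $v$ and $v'$ be the values of $\mathcal L$ at the start and end of a cycle. Let $z_j$ be the mass above the lower limit at node $j$ after phase 1. These masses are independent of the current $\xi$, and

$$
z_1+z_2+z_3\le v+\beta,\qquad z_1\le\eta\beta .
$$

In phases 2 and 3, nodes 1 and $\xi$ together receive at most $\tau C$ per step, because gas cannot return from the other branch. Their total demand exceeds this supply by $\beta$. At least $\beta-z_1-z_\xi$ is therefore curtailed, and the average of this quantity over $\xi$ is at least $(\beta-v-\eta\beta)/2$.

In phase 5, demand exceeds the largest possible inflow by $2\beta$. The network enters this phase with $\mathcal L\le B$ and leaves it with $\mathcal L=v'$. At least $2\beta-B+v'=v'-\eta\beta$ is therefore curtailed.

Since $v\ge0$, the expected curtailment in a cycle is at least

$$
(1-3\eta)\beta/2+\mathbb E(v'-v).
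$$

The last terms have a nonnegative sum over the cycles, and $(1-3\eta)\beta/2\ge(1-\varepsilon)B/4$. Some fixed sequence of choices thus attains the stated bound. Dividing by the total load $K\tau C(H-1+5n)$ and using $2n\tau\le T_0$ gives (13). $\square$

Theorem 6 also applies to formulations in which deliveries are hard constraints. Suppose that a controller serves all these load sequences in full after they have been reduced by a common fraction. It then serves the original loads with exactly that fraction curtailed, so the fraction is at least (13). When $H\tau\ll T_0$, the loads must be reduced by nearly 10% before any controller can be sure to serve them, although OC needs no reduction.

## 6 Conclusions

For discretized friction-dominated networks satisfying (A1)–(A3), the worst-case cost of limited foresight is governed by the working linepack divided by the look-ahead time. A linear credit for terminal linepack attains the optimal deterministic constant $1/2$, and randomization lowers the constant to $1/4$. A one-step MPC with a deficit penalty can follow any plan, with a loss that is additive in the forecast and model errors. In contrast, no controller without a forecast can match the feasibility of OC on all networks.

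Several questions remain. The lower bounds use networks with extreme dimensions, and particular networks or load classes may admit much smaller regret. The window problems are nonconvex, and we have not given an efficient method for solving them globally. The proof of Theorem 1 relies on order preservation and does not cover gas inertia, flow bounds on passive pipes, or general compressor operating envelopes. It is also open which networks admit a guarantee with no curtailment when OC has a small capacity margin.
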